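\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\def\emptyset{\varnothing}
\def\eps{\varepsilon}
\def\ov{\mathrm{ov}}
\def\gC{g_{\mathcal{C}}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Hardness of Approximate Monotone Submodular Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given some values of a monotone submodular function on $n$ elements, Nagano and Kishimoto compute a subadditive interpolation in polynomial time. We ask how close to submodular an efficient interpolation can be. If the data include all singletons and come from a function of curvature $\kappa$, their interpolation lies below a monotone submodular function that exceeds the data by a factor of at most $1/(1-\kappa)$. We prove that no polynomial-time method achieves $O((1-\kappa)^{-1+\eps})$ for all $\kappa$, for any $\eps>0$, unless $\mathrm{P}=\mathrm{NP}$. We also rule out the factor $n^{1/5-\eps}$ unless $\mathrm{P}=\mathrm{NP}$, and $n^{1/4-\eps}$ unless $\mathrm{NP}=\mathrm{RP}$. These bounds hold although the data are given explicitly and an exact submodular interpolation is promised to exist. We apply them to approximate partial function extension.
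\end{abstract}

\section{Introduction}

A set function that models a real cost is often known only on a list of subsets. Before it can be optimized, the missing values have to be filled in. If the cost is monotone and submodular, one would like the completed function to be so too, because most algorithms depend on these properties.

Seshadhri and Vondr\'ak \cite{SV14} raised the problem of extending a partial function to a submodular one. Bhaskar and Kumar \cite{BK18} studied its approximate version, which asks for the least multiplicative error with which a class of functions fits the data. They showed that this error is computable in polynomial time for XOS functions, and that its approximability is $\Theta(\log n)$ for subadditive functions on $n$ elements. They left the submodular case unresolved, and later treated coverage functions \cite{BK19}. Polynomial lower bounds are known for approximating a submodular function from queries \cite{GHIM09,SF11} or samples \cite{BH18}, and for compressing it \cite{BDF12}. Those bounds concern values that an algorithm has not seen or cannot store. They do not apply when it only has to fit a list that it may keep.

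In their work on subadditive load balancing, Nagano and Kishimoto \cite{NK19} avoid the extension problem by giving up submodularity. Their Lemma~3 constructs a function $\gC$ that (i) dominates the unknown function, (ii) agrees with the data, (iii) is nondecreasing and subadditive, and (iv) can be evaluated in polynomial time. They show by an example on three elements that $\gC$ need not be submodular. This leaves the question whether a better construction could be submodular, or nearly so, perhaps at the price of a small error in (ii).

We measure both defects by one number, the \emph{distortion} (\S\ref{sec:def}). The distortion of $\gC$ is at most $\sqrt n$. It is at most $1/(1-\kappa)$ if the data contain all singletons and come from a function of curvature $\kappa$. After truncation, it is also at most the ratio $\rho$ of the largest to the smallest datum. We first show by an example that the exponent in $\sqrt n$ is optimal as long as (i) is kept.

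We then drop (i). Distortion $1$ is now always attainable, so the only obstacle is computational. Our main result, Theorem~\ref{th:main}, says that the exponents in $1/(1-\kappa)$ and $\rho$ are still optimal unless $\mathrm{P}=\mathrm{NP}$. In these two parameters, therefore, no efficient submodular fit does substantially better in the worst case than a modular function or a constant. In terms of $n$, the theorem rules out $n^{1/5-\eps}$ unless $\mathrm{P}=\mathrm{NP}$, and $n^{1/4-\eps}$ unless $\mathrm{NP}=\mathrm{RP}$.

Finally, we deduce that approximate extension to monotone submodular functions is coNP-hard within a polynomial factor. We know of no earlier hardness of approximation for this problem, even within a constant factor.

\section{Submodular data and subadditive interpolation}

\subsection{Set functions, and polymatroid functions}

A \emph{polymatroid function} on a finite set $V$ is a nondecreasing submodular function $f:2^V\to\mathbb{R}$ with $f(\emptyset)=0$. We write $f(Y\mid Z)=f(Y\cup Z)-f(Z)$, and often omit braces around singletons. This quantity is subadditive in $Y$ and nonincreasing in $Z$. Polymatroid functions are closed under nonnegative linear combinations, under truncation $\min\{K,f\}$ with $K\ge0$, and under substitution $S\mapsto f(\bigcup_{e\in S}Y_e)$. If all singleton values are positive, the \emph{curvature} of $f$ is $\kappa=1-\min_{e}f(e\mid V\setminus e)/f(e)$. A function $g$ is \emph{subadditive} if $g(S\cup T)\le g(S)+g(T)$ for all $S,T$.

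\subsection{Interpolation and distortion}\label{sec:def}

\emph{Data} consist of sets $C_1,\dots,C_m$ that cover an $n$-element set $V$, with positive rational values $f_1,\dots,f_m$. Their \emph{range} is $\rho=\max_i f_i/\min_i f_i$. A \emph{completion} is a polymatroid function $f$ with $f(C_i)=f_i$ for all $i$. The data are \emph{consistent} if a completion exists.

A \emph{fit} is a subadditive function $g$ with $g(C_i)\ge f_i$ for all $i$. Its \emph{distortion} is the infimum of the numbers $\gamma$ for which some polymatroid function $h$ satisfies
\begin{equation}\label{eq:dist}
g(S)\le h(S)\quad(\forall S\subseteq V),\qquad h(C_i)\le\gamma f_i\quad(\forall i).
\end{equation}
This covers two ways of relaxing submodular interpolation. A polymatroid function $g$ with $f_i\le g(C_i)\le\gamma f_i$ has distortion at most $\gamma$. So does a subadditive $g$ that matches the data exactly and satisfies $g\le h\le\gamma g$ for a polymatroid function $h$.

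An \emph{interpolation method} is a deterministic polynomial-time algorithm that receives data and a set $S$, and returns a rational number $g(S)$. On consistent data, $g$ must be a fit. The method does not have to produce $h$, and nothing is required of it on inconsistent data.

\section{Distortion of the subadditive interpolation}

For consistent data, the interpolation of \cite{NK19} is
\[
\gC(S)=\max\{z(S): z\in\mathbb{R}^V_{\ge0},\ z(C_i)\le f_i\ (\forall i)\},\qquad\text{where } z(S)=\textstyle\sum_{e\in S}z_e .
\]

\paragraph{Upper bounds.}
The following bounds use known arguments: the ellipsoidal approximation of Goemans \textit{et al.}~\cite{GHIM09}, and the modular approximation of \cite[Lemma~6]{NK19}.

\begin{prop}\label{pr:up}
On consistent data, $\gC$ has distortion at most $\sqrt n$. If the data contain all singletons and have a completion of curvature $\kappa<1$, its distortion is at most $1/(1-\kappa)$. The fit $\min\{\gC,\max_i f_i\}$ obeys the same bounds and also has distortion at most $\rho$.
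\end{prop}

\begin{proof}
Let $y>0$ maximize $\sum_e\log y_e$ subject to $y(C_i)\le f_i^2$ for all $i$. If $z$ is feasible in the definition of $\gC$, then $(z_e^2)_e$ satisfies these constraints, so the optimality of $y$ gives $\sum_e z_e^2/y_e\le n$. By Cauchy--Schwarz, $z(S)\le h(S):=\sqrt{n\,y(S)}$. This $h$ is a polymatroid function with $h(C_i)\le\sqrt n f_i$.

For the second bound, let $f$ be the completion and take $h(S)=\sum_{e\in S}f(e)$. Then $\gC\le h\le f/(1-\kappa)$. For the last bound, take $h(S)=\max_i f_i$ for all $S\ne\emptyset$.
\end{proof}

\paragraph{An example.}
A method sees only the data, so property (i) forces it to dominate every completion. XOS functions at distance $\Omega(\sqrt n)$ from all submodular functions are known (see \cite{BDF12}). The usual grid example corresponds to exponentially many data. A tensor power of a small grid needs only polynomially many.

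\begin{prop}\label{pr:ex}
For every $\eps>0$ and infinitely many $n$, there are consistent data with $m=n^{O_\eps(1)}$ on which every fit that dominates all completions has distortion at least $n^{1/2-\eps}$.
\end{prop}

\begin{proof}
A \emph{transversal} of the grid $[c]\times[c]$ is a set with one point in each row. Let $h$ be a polymatroid function on the grid. Let $P$ be a uniformly random transversal, with point $p_i$ in row $i$, and put $P_i=\{p_1,\dots,p_{i-1}\}$. Then $h(\text{row }i)\le \mathbb{E}\,h(P_i)+c\,\mathbb{E}\,h(p_i\mid P_i)$. Averaging over $i$ shows that the mean value of a row is at most twice the mean value of a transversal.

Let $V=([c]\times[c])^r$, so that $n=c^{2r}$. Give the value $1$ to each of the $n^{c/2}$ products of $r$ transversals. For every product $D$ of $r$ rows, $S\mapsto|S\cap D|$ is a completion. Hence any $h$ in \eqref{eq:dist} has $h(D)\ge c^r$ for all such $D$. Applying the inequality above to one coordinate at a time gives $c^r\le2^r\gamma$. Thus $\gamma\ge n^{1/2-1/(2\log_2c)}$, and it remains to choose the constant $c$ large.
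\end{proof}

\section{Intractability of interpolation}

We now consider arbitrary interpolation methods.

\begin{theorem}\label{th:main}
Let $\eps>0$. Unless $\mathrm{P}=\mathrm{NP}$, no interpolation method guarantees distortion
\begin{enumerate}
\item[(a)] $O((1-\kappa)^{-1+\eps})$ for all $\kappa<1$ and all data with a completion of curvature at most $\kappa$, or
\item[(b)] $O(\rho^{1-\eps})$ on all consistent data, or
\item[(c)] $O(n^{1/5-\eps})$ on all consistent data.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, no interpolation method guarantees distortion
\begin{enumerate}
\item[(d)] $O(n^{1/4-\eps})$ on all consistent data.
\end{enumerate}
All four statements remain true if the data are required to contain all singletons.
\end{theorem}

The proof turns a graph into two families, called the small and the large sets. If the graph has a big independent set, every polymatroid function that is small on the first family is small on some member of the second (Lemma~\ref{lem:high}). If all its independent sets are small, we build a polymatroid function that separates the families (Lemma~\ref{lem:low}). This is done first on one block (\S\ref{sec:local}) and then on many blocks glued together (\S\ref{sec:glue}). The data combine two graphs, so that a good fit has to reveal one with no big independent set.

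\subsection{A polymatroid function from a graph}\label{sec:local}

Fix an even constant $k\ge10$. Let $G$ be a graph with $N\ge2$ vertices and independence number $\alpha$. Call $G$ \emph{high} if $\alpha\ge N^{1-1/k}$, and \emph{low} if $\alpha\le N^{1/k}$. We use the theorem of H{\aa}stad \cite{Has99}, as derandomized by Zuckerman \cite{Zuc07}, in its gap form: \emph{for every fixed $k$, a deterministic polynomial-time map sends satisfiable CNF formulas to high graphs and unsatisfiable ones to low graphs.}

Take an integer $q\ge N$, sufficiently large in terms of $k$, and put
\[
t=q^k,\qquad s=q^{k-2},\qquad R=q^4,\qquad w=\lfloor\log_Nt\rfloor .
\]
Then $q^{k-1}\le N^w\le t$. Hence $\alpha^w\ge s$ if $G$ is high, and $\alpha^w\le q$ if $G$ is low.

Let $\Sigma$ be the set of $w$-tuples of vertices, with repetitions allowed, whose entries form an independent set. Thus $1\le|\Sigma|\le t$. For $p\in\Sigma$, let $H_p$ consist of the tuples $p'\in\Sigma\setminus\{p\}$ such that no entry of $p'$ is adjacent to an entry of $p$. We extend this to sequences of tuples. The empty sequence has $H_{()}=\emptyset$, and
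\[
H_{(p,\sigma)}=(H_p\times\Sigma^{i})\cup(\{p\}\times H_\sigma)\qquad(p\in\Sigma,\ \sigma\in\Sigma^i).
\]
Note that $\sigma\notin H_\sigma$.

\begin{lemma}\label{lem:local}
If $G$ is low, then for every $d\ge0$ there is a polymatroid function $\phi_d\le R^d$ on $\Sigma^d$ with $\phi_d(\sigma\mid H_\sigma)\ge1$ for all $\sigma\in\Sigma^d$.
\end{lemma}

The proof restores submodularity by adding a strictly concave term, a familiar device (see \cite{IB12}). Here the term is cheap, because it counts vertices of $G$ and not tuples.

\begin{proof}
Let $\phi_0$ have value $1$ on the one-point set $\Sigma^0$. Given $\phi=\phi_{d-1}$, put $r=R^{d-1}$. For $S\subseteq\Sigma\times\Sigma^{d-1}$, let $S_p=\{\sigma:(p,\sigma)\in S\}$, and let $L(S)$ be the set of entries of the tuples $p$ with $S_p\ne\emptyset$. Call $p$ \emph{free for $S$} if no entry of $p$ has a neighbor in $L(S)$. Define
\[
\phi_d(S)=\Phi(|L(S)|)+c(S),\qquad \Phi(j)=qr\,j(2N+1-j),\qquad c(S)=\sum_{p\text{ free for }S}\phi(S_p).
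\]
A nonzero term of $c(S)$ comes from a tuple of isolated vertices of $G[L(S)]$. There are at most $\alpha^w\le q$ such tuples, so $0\le c(S)\le qr$. Hence $\phi_d\le qr(N^2+N+1)\le rR$. The increments $\Phi(j+1)-\Phi(j)=2qr(N-j)$, for $0\le j<N$, are at least $2qr$ and fall by $2qr$ at each step.

Call $e=(p,\sigma)\notin S$ \emph{new for $S$} if $p$ has an entry outside $L(S)$. If $e$ is new, then $\phi_d(e\mid S)\ge2qr-qr\ge1$. Otherwise
\begin{equation}\label{eq:old}
\phi_d(e\mid S)=\begin{cases}\phi(\sigma\mid S_p)&\text{if $p$ is free for $S$,}\\ 0&\text{if not.}\end{cases}
\end{equation}
So $\phi_d$ is nondecreasing, and clearly $\phi_d(\emptyset)=0$.

For submodularity we need $\phi_d(e\mid S)\ge\phi_d(e\mid S\cup e')$ for distinct $e,e'\notin S$. This inequality is symmetric in $e$ and $e'$. If one of them, say $e$, is not new for $S$, then \eqref{eq:old} applies to both sides, and its right side is nonincreasing in $S$. Suppose that both are new. Adding $e$ to $S$ raises $|L|$ by some $i\ge1$. Adding $e$ to $S\cup e'$ raises $|L|$ by at most $i$, starting from a strictly larger value. The gain in $\Phi$ is therefore at least $2qr$ greater in the first case. In both cases the change in $c$ lies in $[-qr,qr]$, so the inequality holds.

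Finally, let $e=(p,\sigma)$ and $S=H_{(p,\sigma)}$. Then $p$ is free for $S$ and $S_p=H_\sigma$. Whether or not $e$ is new, we obtain $\phi_d(e\mid S)\ge1$.
\end{proof}

\subsection{Gluing along lines}\label{sec:glue}

\paragraph{Line systems.}
Let $1\le\beta\le x$ be integers, and let $\Delta$ be a finite set of \emph{directions}. A \emph{line system} is a nonempty finite set $B$ together with, for each direction, a partition of $B$ into $x$-element sets called \emph{lines}. Lines of different directions count as different lines. The \emph{overlap} of a set $U$ of lines is $\ov(U)=x|U|-|\bigcup_{\ell\in U}\ell|$. The system is \emph{$\beta$-sparse} if $\ov(U)\le\beta|U|$ whenever $|U|\le2x/\beta$. The next lemma is proved in \S A.1.

\begin{lemma}\label{lem:lines}
The following can be constructed in time polynomial in $x$ and $|\Delta|$.
\begin{enumerate}
\item[(i)] Deterministically, if $x=\beta^2$: a $\beta$-sparse system with $|B|\le2x\max\{x,|\Delta|\}$.
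\item[(ii)] Randomly, if $\beta\ge5$ and $|\Delta|\le x$: a system with $|B|=x^3$ that is $\beta$-sparse with probability at least $1-2x^32^{-\beta}$.
\end{enumerate}
\end{lemma}

\paragraph{Lowering the value along each line.}
We place a copy of a polymatroid function at each point of $B$. We then make one prescribed set along each line cheap, and nearly preserve the marginal values over that set. The truncated minimum and the use of expansion adapt the matroid construction of Balcan and Harvey \cite{BH18}.

\begin{lemma}\label{lem:glue}
Let $\phi\le r$ be a polymatroid function on $E$. Let $B$ be a $\beta$-sparse line system, with a set $Z_\ell\subseteq E$ for each line $\ell$. There is a polymatroid function $\psi\le xr$ on $B\times E$ such that
\begin{enumerate}
\item[(i)] $\psi(\{b\}\times Z)\le\phi(Z)$ for all $b\in B$ and $Z\subseteq E$;
\item[(ii)] $x\,\phi(Z\mid Z_\ell)\le\psi(\ell\times Z)\le x\,\phi(Z\mid Z_\ell)+2\beta r$ for all lines $\ell$ and all $Z$ with $Z_\ell\subseteq Z\subseteq E$.
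\end{enumerate}
\end{lemma}

\begin{proof}
For $S\subseteq B\times E$, let $S_b=\{e:(b,e)\in S\}$. For a set $U$ of lines, let $U_b=\{\ell\in U:b\in\ell\}$. Define
\begin{align*}
\delta(S,U)&=2\beta r|U|+\sum_{b\in B}\Bigl[\phi\Bigl(S_b\cup\bigcup_{\ell\in U_b}Z_\ell\Bigr)-\sum_{\ell\in U_b}\phi(Z_\ell)\Bigr],\\
\psi(S)&=\min\Bigl\{xr,\ \min_{|U|\le x/\beta}\delta(S,U)\Bigr\}.
\end{align*}
As a function of the pair $(S,U)$, $\delta$ is a sum of substitutions into $\phi$ and a modular function, so it is submodular. It is nondecreasing in $S$. The bracket at $b$ is nonnegative if $U_b=\emptyset$, and at least $-(|U_b|-1)r$ otherwise. Over the points with $U_b\ne\emptyset$, the numbers $|U_b|-1$ sum to $\ov(U)$. Hence
\begin{equation}\label{eq:delta}
\delta(S,U)\ge2\beta r|U|-r\,\ov(U)\ge\beta r|U|\qquad(|U|\le2x/\beta).
\end{equation}
Thus $\psi$ is nondecreasing and $\psi(\emptyset)=0$. Moreover, $\psi(S)\le\delta(S,U)$ holds for all $|U|\le2x/\beta$, since \eqref{eq:delta} gives $\delta(S,U)\ge xr$ when $|U|>x/\beta$.

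Consider two sets $S,S'$. If one of them has value $xr$, their submodular inequality follows from monotonicity and $\psi\le xr$. Otherwise let $U,U'$ attain the inner minima. Then
\[
\psi(S)+\psi(S')\ge\delta(S\cup S',U\cup U')+\delta(S\cap S',U\cap U')\ge\psi(S\cup S')+\psi(S\cap S').
\]

Taking $U=\emptyset$ proves (i), and taking $U=\{\ell\}$ proves the upper bound in (ii). For the lower bound, let $S=\ell\times Z$, let $|U|\le x/\beta$, and put $U'=U\cup\{\ell\}$. Since $Z_\ell\subseteq Z$, we have $\delta(S,U)\ge\delta(S,U')-2\beta r$. In $\delta(S,U')$, the bracket at each $b\in\ell$ is at least $\phi(Z\mid Z_\ell)-(|U'_b|-1)r$. Therefore
\[
\delta(S,U)\ge x\,\phi(Z\mid Z_\ell)+2\beta r(|U'|-1)-r\,\ov(U').
\]
If $|U'|=1$, then $\ov(U')=0$. Otherwise $2\le|U'|\le2x/\beta$, and $\ov(U')\le\beta|U'|\le2\beta(|U'|-1)$. In both cases $\delta(S,U)\ge x\,\phi(Z\mid Z_\ell)$. Also $xr\ge x\,\phi(Z\mid Z_\ell)$, which completes the proof.
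\end{proof}

\subsection{Small and large sets}\label{sec:sets}

\paragraph{Construction.}
Fix a constant depth $d\ge1$. Parts (b)--(d) of Theorem~\ref{th:main} use only $d=1$. Let $x$ and $\beta$ be positive integers, polynomially bounded in $q$, with
\begin{equation}\label{eq:cond}
2^{d+1}\beta R^d\le x .
\end{equation}
Let $W_0$ be a one-point set and $\mathcal{D}_0=\{W_0\}$. For $j=1,\dots,d$, take a $\beta$-sparse line system $B_j$ with direction set $\mathcal{D}_{j-1}\times\Sigma$, and put $W_j=W_{j-1}\times B_j\times\Sigma$. For a line $\ell$ of direction $(D,p)$, define
\[
D_\ell=D\times\ell\times\{p\},\qquad T_\ell=D\times\ell\times H_p .
\]
Let $\mathcal{D}_j$ be the family of all the sets $D_\ell$. Each has $x^j$ elements.

A \emph{lift} of $Y\subseteq W_j$ is a set $Y\times(\{b_{j+1}\}\times\Sigma)\times\dots\times(\{b_d\}\times\Sigma)\subseteq W_d$, where $b_i\in B_i$. The \emph{small sets of level $0$} are the lifts of $W_0$; they cover $W_d$. The \emph{small sets of level $j\ge1$} are the lifts of the sets $T_\ell$ for the lines $\ell$ of $B_j$. A small set of level $j\ge0$ has at most $x^jt^{d-j+1}$ elements. The \emph{large sets} are the members of $\mathcal{D}_d$. With the systems of Lemma~\ref{lem:lines}, all these sets can be listed in time polynomial in $q$, because $d$ is constant.

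\paragraph{Analysis for high graphs.}
The telescoping sum in the next proof is the one behind the acyclic subgraph bound in index coding \cite{BBJK11}.

\begin{lemma}\label{lem:high}
Suppose that $G$ is high. Let $h$ be a polymatroid function on $W_d$ that is at most $\theta_j$ on the small sets of level $j$, for $j=0,\dots,d$. Then some large set $D$ has $h(D)\le\sum_{j=0}^d(x/s)^{d-j}\theta_j$.
\end{lemma}

\begin{proof}
Choose a set $J$ of $s$ tuples whose entries all lie in one independent set. Then $J\setminus\{p\}\subseteq H_p$ for $p\in J$. Put $h_d=h$, and for $Y\subseteq W_{j-1}$ let $h_{j-1}(Y)$ be the mean of $h_j(Y\times\{b\}\times\Sigma)$ over $b\in B_j$. Each $h_j$ is a polymatroid function, and $h_j(Y)$ is the mean of $h$ over the lifts of $Y$. So $h_0(W_0)\le\theta_0$, and $h_j(T_\ell)\le\theta_j$ for the lines of $B_j$.

Fix $j\ge1$ and $D\in\mathcal{D}_{j-1}$, and write
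\[
y_{b,p}=h_j\bigl(D\times\{b\}\times\{p\}\bigm|D\times\{b\}\times H_p\bigr).
\]
Order $J$ arbitrarily. For $p\in J$, replacing $H_p$ by the set of predecessors of $p$ in $J$ can only increase $y_{b,p}$, and the resulting terms telescope. Hence $\sum_{p\in J}y_{b,p}\le h_j(D\times\{b\}\times\Sigma)$.

A line $\ell$ of direction $(D,p)$ satisfies $h_j(D_\ell)\le h_j(T_\ell)+h_j(D_\ell\mid T_\ell)\le\theta_j+\sum_{b\in\ell}y_{b,p}$. We average this over the $s|B_j|/x$ lines with direction in $\{D\}\times J$. Every pair $(b,p)\in B_j\times J$ occurs exactly once, so some line has
\[
h_j(D_\ell)\le\theta_j+\frac xs\,h_{j-1}(D).
\]
Induction on $j$ completes the proof.
\end{proof}

\paragraph{Analysis for low graphs.}
Put
\[
K=(x/2)^d,\qquad a_0=R^d,\qquad a_j=2\beta x^{j-1}R^d\quad(1\le j\le d).
\]

\begin{lemma}\label{lem:low}
If $G$ is low, some polymatroid function on $W_d$ is at most $a_j$ on every small set of level $j$, and at least $K$ on every large set.
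\end{lemma}

\begin{proof}
For $j=0,\dots,d$, we construct a polymatroid function $\psi_j\le x^jR^d$ on $W_j\times\Sigma^{d-j}$ with
\begin{equation}\label{eq:inv}
\psi_j(D\times\{\sigma\}\mid D\times H_\sigma)\ge(x/2)^j\qquad(D\in\mathcal{D}_j,\ \sigma\in\Sigma^{d-j}).
\end{equation}
Lemma~\ref{lem:local} gives $\psi_0$. To obtain $\psi_j$, apply Lemma~\ref{lem:glue} to $\psi_{j-1}$ and $B_j$. Use $r=x^{j-1}R^d$, and $Z_\ell=D\times H_p\times\Sigma^{d-j}$ for a line of direction $(D,p)$. Reordering the factors identifies the new ground set with $W_j\times\Sigma^{d-j}$. Note that $2\beta r=a_j$, and that $a_j\le(x/2)^j$ by \eqref{eq:cond}.

For such a line and $\sigma\in\Sigma^{d-j}$, put $Z=D\times H_{(p,\sigma)}$ and $Z'=Z\cup(D\times\{(p,\sigma)\})$. Both contain $Z_\ell$. By Lemma~\ref{lem:glue}(ii) and \eqref{eq:inv} for $j-1$,
\[
\psi_j(\ell\times Z')-\psi_j(\ell\times Z)\ge x(x/2)^{j-1}-a_j\ge(x/2)^j .
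\]
The left side is $\psi_j(D_\ell\times\{\sigma\}\mid\ell\times Z)$, and $\ell\times Z$ contains $D_\ell\times H_\sigma$. This proves \eqref{eq:inv} for $j$.

For $j=d$, \eqref{eq:inv} says that $\psi_d\ge K$ on the large sets. We have $\psi_0(W_0\times\Sigma^d)\le a_0$, and Lemma~\ref{lem:glue}(ii) with $Z=Z_\ell$ gives $\psi_j(T_\ell\times\Sigma^{d-j})\le a_j$. Applying Lemma~\ref{lem:glue}(i) at each later step carries these bounds to the values of $\psi_d$ on all lifts.
\end{proof}

\subsection{The reduction}

\paragraph{Construction of the data.}
Let $G_1$ and $G_2$ be graphs with at most $q$ vertices each. Carry out \S\ref{sec:sets} for both, with the same $q,d,x,\beta$, on disjoint ground sets whose union is $W$. Form $V$ by adding to $W$ a new element $e_X$ for each small set $X$ of either graph. Choose $\lambda\ge0$ and a number $a$ with $a_0\le a\le K$. The data sets and their \emph{base values} are as follows.
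\begin{itemize}
\item For $e\in W$, the set $\{e\}$ has base value $a$.
\item For a small set $X$ of level $j$, the sets $\{e_X\}$ and $X\cup\{e_X\}$ have base value $v_X=a_j+a$.
\item For all large sets $D_1$ of $G_1$ and $D_2$ of $G_2$, the set $D_1\cup D_2$ has base value $K$.
\end{itemize}
The datum of a set is its base value plus $\lambda$ times the sum of the base values of its elements. Let $\theta_j$ be the largest datum of a set $X\cup\{e_X\}$ with $X$ of level $j$, and put
\[
\Gamma=\frac{K}{2\sum_{j=0}^d(x/s)^{d-j}\theta_j}.
\]

\begin{lemma}\label{lem:data}
\begin{enumerate}
\item[(i)] If $G_1$ or $G_2$ is low, the data are consistent. If also $\lambda>0$, they have a completion whose curvature satisfies $1/(1-\kappa)\le1+1/\lambda$.
\item[(ii)] Let $g$ be a fit with distortion less than $\Gamma$, and let $\mu_i$ be the minimum of $g$ over the large sets of $G_i$. If $\mu_i=\max\{\mu_1,\mu_2\}$, then $G_i$ is not high.
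\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (i).} Take the function $\psi$ of Lemma~\ref{lem:low} for a low graph, and extend it to $W$ by ignoring the elements of the other graph. Every $e\in W$ lies in a small set of level $0$, so $\psi(e)\le a$. With the maximum over the empty set read as $0$,
\[
f'(S)=\min\Bigl\{K,\ \psi(S)+\max_{e\in S}\bigl(a-\psi(e)\bigr)\Bigr\}
\]
is a polymatroid function on $W$. It equals $a$ on singletons and $K$ on each $D_1\cup D_2$, and it is at most $v_X$ on each small set $X$. Hence
\[
f''(S)=f'\Bigl((S\cap W)\cup\bigcup_{e_X\in S}X\Bigr)+\sum_{e_X\in S}\bigl(v_X-f'(X)\bigr)
\]
is a polymatroid function on $V$ that takes exactly the base values. So $f(S)=f''(S)+\lambda\sum_{e\in S}f''(e)$ is a completion. The curvature bound follows from $f(e\mid V\setminus e)\ge\lambda f''(e)$ and $f(e)=(1+\lambda)f''(e)$.

\textbf{Proof of (ii).} Since $g$ is subadditive and $g(D_1\cup D_2)\ge K$ for all pairs, $\mu_1+\mu_2\ge K$. Thus $\mu_i\ge K/2$. Take $h$ and $\gamma<\Gamma$ as in \eqref{eq:dist}. By monotonicity, $h\le\gamma\theta_j$ on the small sets of level $j$. If $G_i$ were high, Lemma~\ref{lem:high} would give a large set $D$ of $G_i$ with $g(D)\le h(D)\le\gamma K/(2\Gamma)<K/2$.
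\end{proof}

\paragraph{From a fit to a satisfying assignment.}
The last step is Selman's self-reduction argument for P-selective sets \cite{Sel79}; see also \cite{ESY84}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use the following parameters. Implied constants depend only on $k$.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
Part&$d$&$x$&$\beta$&$a$&$\lambda$&$\Gamma$&Parameter\\
\midrule
(a)&$k$&$t^{2k}$&$t^k$&$R^k$&$t^{-k}$&$\Omega(q^{k^2-7k})$&$1/(1-\kappa)\le1+q^{k^2}$\\
(b)&$1$&$t$&$\sqrt t$&$2\beta R$&$0$&$\Omega(q^{k/2-6})$&$\rho\le q^{k/2}$\\
(c)&$1$&$t^2$&$t$&$R$&$0$&$\Omega(q^{k-6})$&$n=O(q^{5k})$\\
(d)&$1$&$t$&$q$&$R$&$0$&$\Omega(q^{k-6})$&$n=O(q^{4k})$\\
\bottomrule
\end{tabular}
\end{center}
The line systems come from Lemma~\ref{lem:lines}(i) in (a)--(c), and from Lemma~\ref{lem:lines}(ii) in (d). For large $q$, every row satisfies \eqref{eq:cond} and $a_0\le a\le K$. We check the last two columns.

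In (a), a small set $X$ of level $j$ has $v_X\le3R^kx^jt^{1-j}$ and $\lambda a|X|\le R^kx^jt^{1-j}$. The datum of $X\cup\{e_X\}$ is $(1+\lambda)v_X+\lambda a|X|$, so $\theta_j\le7R^kx^jt^{1-j}$. Since $s\le t$,
\[
\Gamma\ge\frac{s^k}{14(k+1)2^kR^k\,t}=\Omega(q^{k^2-7k}).
\]
Lemma~\ref{lem:data}(i) bounds the curvature.

In the other rows, $K=x/2$, $\theta_0=R+a$ and $\theta_1=2\beta R+a$. The sum $(x/s)\theta_0+\theta_1$ is $O(q^{k/2+6})$ in (b), $O(q^{k+6})$ in (c), and $O(q^6)$ in (d). This gives the bounds on $\Gamma$. In (b), all data lie between $a$ and $x$, so $\rho\le\sqrt t$. Each graph contributes at most $t|B_1|$ elements to $W$, and has at most $2|B_1|$ small sets. We have $|B_1|\le2t^4$ in (c) and $|B_1|=t^3$ in (d), which bounds $n$.

Suppose that a method has one of the four guarantees. Choose $k$ large in terms of $\eps$. By the table, for all sufficiently large $q$, the method has distortion less than $\Gamma$ on our data whenever one of the graphs is low.

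Given a CNF formula with $\nu$ variables, substitute both truth values for one variable, and map the two resulting formulas to graphs $G_1,G_2$. Let $q$ be the maximum of their orders, $\nu$, and a sufficiently large constant. Build the data, and compute $\mu_1,\mu_2$ by running the method on every large set. Discard a formula with maximum $\mu_i$. If the method exceeds its time bound or gives no answer, discard either formula. Repeat until all variables are set, and accept if the assignment satisfies the original formula.

Assume that the current formula is satisfiable. If both restrictions are satisfiable, either choice is safe. Otherwise one graph is high and the other is low, and Lemma~\ref{lem:data} shows that we discard the unsatisfiable restriction. Hence we decide satisfiability in polynomial time in (a)--(c). In (d), the line systems of a round fail to be sparse with probability at most $4q^{3k}2^{-q}\le1/(4\nu)$. An unsatisfiable formula is never accepted, so $\mathrm{NP}=\mathrm{RP}$.
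\end{proof}

\section{Application to partial function extension}

For arbitrary data, let $\gamma^*$ be the least $\gamma$ such that some polymatroid function $h$ satisfies $f_i\le h(C_i)\le\gamma f_i$ for all $i$. Computing $\gamma^*$ is the approximate extension problem of \cite{BK18} for this class. If all $C_i$ are nonempty, a function that is constant on nonempty sets shows that $\gamma^*\le\rho$.

\begin{cor}
For every $\eps>0$, it is coNP-hard to distinguish $\gamma^*=1$ from $\gamma^*>\rho^{1-\eps}$, and to distinguish $\gamma^*=1$ from $\gamma^*>n^{1/5-\eps}$. Under randomized reductions, the second gap can be raised to $n^{1/4-\eps}$.
\end{cor}

\begin{proof}
Use rows (b)--(d), with $G_1$ and $G_2$ both equal to the graph of a given formula. If the formula is unsatisfiable, Lemma~\ref{lem:data}(i) gives $\gamma^*=1$. If it is satisfiable, both graphs are high, so by Lemma~\ref{lem:data}(ii) no fit has distortion less than $\Gamma$. In particular $\gamma^*\ge\Gamma$.
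\end{proof}

Approximate extension is thus polynomially hard for monotone submodular functions. For the two larger classes of XOS and monotone subadditive functions, it is solvable exactly and within $O(\log n)$, respectively \cite{BK18}.

\section{Concluding remarks}

We showed that an efficient interpolation cannot avoid the loss of submodularity seen in \cite{NK19}, unless $\mathrm{P}=\mathrm{NP}$. Under that assumption, the exponents of $1/(1-\kappa)$ and $\rho$ in Proposition~\ref{pr:up} are optimal. The exponent of $n$ is optimal, unconditionally, among methods that dominate every completion.

Two questions are not settled here. For methods without the domination property, we do not determine the best exponent of $n$, and we do not claim that $1/4$ is tight. Also, $1/(1-\kappa)$ and $\rho$ grow polynomially in our instances, so the proofs give no hardness for a fixed curvature or a fixed range.

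\section*{Supplementary Material}

\section*{A.1 \ Construction of Line Systems}

\begin{proof}[Proof of Lemma~\ref{lem:lines}]
\textbf{Proof of (i).} Choose a prime $Q$ between $\max\{x,|\Delta|\}$ and twice that number, and let $B=\{0,\dots,x-1\}\times\mathbb{Z}_Q$. Give the directions distinct slopes $z\in\mathbb{Z}_Q$. The lines of slope $z$ are $\{(i,c+iz):0\le i<x\}$ for $c\in\mathbb{Z}_Q$. Two lines share at most one point, so $\ov(U)\le\binom{|U|}{2}$. This is at most $\beta|U|$ when $|U|\le2x/\beta=2\beta$.

\textbf{Proof of (ii).} Let $Q=x^2$ and $B=[x]\times[Q]$. For each direction, choose independent uniform permutations $\pi_1,\dots,\pi_x$ of $[Q]$. Its lines are $\{(i,\pi_i(c)):i\in[x]\}$ for $c\in[Q]$. There are at most $x^3$ lines in total.

Fix a set $U$ of $u\le2x/\beta$ lines by their directions and indices $c$, and reveal their $ux$ points one at a time. Given the past, each point repeats an earlier one with probability at most $u/(Q-u)\le2u/Q$. The number of repetitions is $\ov(U)$. Therefore
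\[
\Pr[\ov(U)\ge\beta u]\le\binom{ux}{\beta u}\Bigl(\frac{2u}{Q}\Bigr)^{\beta u}\le\Bigl(\frac{3x}{\beta}\cdot\frac{2u}{x^2}\Bigr)^{\beta u}\le\Bigl(\frac{12}{\beta^2}\Bigr)^{\beta u}\le2^{-\beta u}.
\]
If $x^32^{-\beta}\le1/2$, the system fails to be sparse with probability at most $\sum_{u\ge1}(x^32^{-\beta})^u\le2x^32^{-\beta}$. Otherwise the claimed bound is trivial.
\end{proof}

\end{document}
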